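\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bm}{\mathcal{B}^m_{\leq n}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A Counting Proof of Tropical Sufficiency for Persistent Homology}}

\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

We give a short proof of the theorem of Monod, Kali\v{s}nik, Pati\~no-Galindo, and Crawford that $n(n+3)/2$ tropical functions form a sufficient statistic for regularized barcodes with at most $n$ bars. The difficulty is to show that these functions determine the barcode. We do this with one double count, which gives a formula for the multiplicity of any prescribed bar. Sufficiency then follows from its definition and the Bolzano--Weierstrass theorem. It holds for the family of all Borel probability measures, under the bottleneck distance and every Wasserstein distance. As an application, we obtain an explicit Lipschitz constant for the inverse of the statistic.

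\section{Introduction}

In this paper, we give an elementary and self-contained proof that the tropical coordinates of a persistence barcode are a sufficient statistic.

Persistent homology summarizes a data set by a barcode, which is a finite multiset of intervals. Since most statistical procedures expect vectors, one would like to encode barcodes in Euclidean space without losing information. \citet{CK} showed that the elementary 2-symmetric tropical polynomials separate multisets of points in the plane, and \citet{Kal} used them to build stable coordinates for barcodes. \citet{MKPC} proved that a two-parameter subfamily is a sufficient statistic on regularized barcode space. Most of their proof goes into injectivity, which they establish by induction on the number of bars, with a long case analysis of exchanges between optimal index sets. They finish by invoking the stability theorem of \citet{Kal}, Kuratowski's theorem on Borel inverses, and the factorization theorem of \citet{HS}.

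Up to a linear change of variables, the injectivity statement is also the main theorem of \citet{Kubo19}. The simplest earlier proof that we know, and the work closest to ours, is that of \citet[Lemmas 3.1--3.3]{Kubo26}, which covers multisets in every dimension. It has three stages. The coordinates determine a piecewise linear function, namely their maximum after a variable linear term is subtracted. A one-sided derivative of this function gives the distribution function of the multiset. Inclusion--exclusion over a sufficiently small box then gives the multiplicities.

Our contribution is a way to read off the multiplicities directly. We keep the observation behind Kubo's first stage: after a linear term is subtracted, the maximum can be taken one bar at a time. We then look at \emph{where} the maximum is attained instead of at its value. For a single linear term, a double count over this finite set gives the multiplicity of the corresponding bar. The derivative, the distribution function, and the choices of small parameters all disappear, and no induction or genericity assumption replaces them. Our passage from injectivity to sufficiency also dispenses with the three theorems named above.

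The count has antecedents in polyhedral combinatorics. Recording the optimal choices of each bar gives a \emph{type} in the sense of \citet{DS}, and \citet{DJS} identify the associated counts at a generic point with the exponent of a dominant tropical monomial. The right side of our formula \eqref{eq:mult} is a rearrangement of the three-element case of the formula that recovers the summands of a Minkowski sum of coordinate simplices \citep{Pos,ABD}. We assume none of these results.

Section~\ref{sec:barcodes} sets up barcodes and their coordinates and proves the multiplicity formula (Proposition~\ref{prop:mult}). Section~\ref{sec:suff} deduces sufficiency (Theorem~\ref{thm:main}), which completes the proof. Section~\ref{sec:app} is a supplement on perturbed coordinates, and Section~\ref{sec:discussion} discusses the scope of the method.

\section{Barcodes and their vectorization}\label{sec:barcodes}

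This section recalls the setting of \citet{MKPC} and shows how to recover a barcode from its coordinates. We fix an integer $n\geq1$ and a real number $m>0$.

\subsection{Barcode space}

A \emph{bar} is a pair $(x,d)$, with birth time $x$ and length $d$. We always write $y=x+d$ for its death time, and likewise $y_k=x_k+d_k$.

\begin{definition}
The \emph{regularized barcode space} $\Bm$ consists of the multisets of at most $n$ bars, each satisfying $d>0$ and $0\leq x\leq md$.
\end{definition}

\paragraph{Distances between barcodes.}
A \emph{matching} of two barcodes is a bijection between some bars of the first and some bars of the second. A matched pair costs $\max\{|x-x'|,|y-y'|\}$, and an unmatched bar costs half its length. For $1\leq p\leq\infty$, the metric $\rho_p$ is the least $\ell^p$ norm of the list of costs of a matching. This is the \emph{Wasserstein $p$-distance} for $p<\infty$ and the \emph{bottleneck distance} for $p=\infty$.

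\paragraph{Barcodes as lists.}
Padding a barcode with copies of $(0,0)$ and ordering its bars gives a point of the closed set
\[
K=\big\{z=(x_1,d_1,\ldots,x_n,d_n)\in\R^{2n} : 0\leq x_k\leq md_k\text{ for all }k\big\}.
\]
Let $\pi\colon K\to\Bm$ be the surjection that forgets the order and deletes the bars $(0,0)$. It is continuous, because
\begin{equation}\label{eq:pi}
\rho_p\big(\pi(z),\pi(z')\big)\leq n^{1/p}\max_k\max\{|x_k-x_k'|,\,|y_k-y_k'|\}.
\end{equation}
To see this, match bars with the same index. A bar whose partner is $(0,0)$ is left unmatched, at a cost no greater than its death time.

\subsection{Tropical coordinates}

For $z\in\R^{2n}$ and integers $i,j\geq0$ with $i+j\leq n$, consider the max-plus polynomial
\begin{equation}\label{eq:E}
E_{i,j}(z)=\max\bigg\{\sum_{k\in I}d_k+\sum_{k\in J}y_k \;:\; I,J\subseteq\{1,\ldots,n\}\text{ disjoint},\ |I|=i,\ |J|=j\bigg\}.
\end{equation}
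It is written $E_{(0,1)^i,(1,1)^j}$ in \citet{MKPC}, and it does not depend on the order of the bars. We have $E_{0,0}=0$. The other $D=n(n+3)/2$ polynomials form a vector $E(z)\in\R^D$.

The \emph{tropical coordinates} $T(\mathscr B)$ of a barcode are obtained by padding it to $n$ bars with bars of length zero, replacing each $x_k$ by $\min\{x_k,md_k\}$, and evaluating $E$. For $\mathscr B\in\Bm$, the replacement fixes the bars of $\mathscr B$ and turns each padding bar into $(0,0)$. Thus $T\colon\Bm\to\R^D$ is given by
\begin{equation}\label{eq:T}
T\big(\pi(z)\big)=E(z),\qquad z\in K.
\end{equation}

\paragraph{Recovering the bars.}
The next formula tests how often a given bar occurs, using only the coordinates.

\begin{proposition}\label{prop:mult}
Let $z\in\R^{2n}$ and $(x,d)\in\R^2$, with $y=x+d$. Among the triples $c=(c_0,c_1,c_2)$ of nonnegative integers with sum $n$, let $M$ be the set of those that maximize
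\[
L(c)=E_{c_1,c_2}(z)-c_1d-c_2y.
\]
Then
\begin{equation}\label{eq:mult}
\#\big\{k:(x_k,d_k)=(x,d)\big\}=\sum_{\ell=0}^{2}\Big(\max_{c\in M}c_\ell+\min_{c\in M}c_\ell\Big)-2n.
\end{equation}
In particular, $E(z)$ determines $z$ up to the order of its bars.
\end{proposition}

\begin{proof}
Place each bar in one of three boxes $0,1,2$, in which bar $k$ scores
\[
0,\qquad d_k-d,\qquad y_k-y,
\]
respectively. By \eqref{eq:E}, $L(c)$ is the highest total score of a placement with $c_\ell$ bars in box $\ell$. So $M$ is the set of box counts of the placements with the highest total score overall. These are exactly the placements that put every bar in one of its best boxes. Hence
\begin{equation}\label{eq:count}
\begin{aligned}
\max_{c\in M}c_\ell&=\#\{k:\ell\text{ is a best box for bar }k\},\\
\min_{c\in M}c_\ell&=\#\{k:\ell\text{ is the only best box for bar }k\}.
\end{aligned}
\end{equation}
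A bar with one, two, or three best boxes therefore contributes $1+1$, $2+0$, or $3+0$ to the sum in \eqref{eq:mult}. Subtracting $2n$ leaves the number of bars whose three scores are equal, that is, those with $d_k=d$ and $y_k=y$.
\end{proof}

\begin{example}
Take $n=2$, $m=3$, and the barcode $\{(1,2),(3,1)\}$ used as an example by \citet{MKPC}. Its coordinates are $(E_{1,0},E_{2,0},E_{0,1},E_{1,1},E_{0,2})=(2,3,4,6,7)$. The table lists $L(c)$ for three test bars, with the maxima in bold.
\[
\begin{array}{c|cccccc|c}
(x,d)&(2,0,0)&(1,1,0)&(0,2,0)&(1,0,1)&(0,1,1)&(0,0,2)&\text{multiplicity}\\ \hline
(1,2)&0&0&-1&\mathbf1&\mathbf1&\mathbf1&1+1+3-4=1\\
(3,1)&0&\mathbf1&\mathbf1&0&\mathbf1&-1&1+3+1-4=1\\
(2,2)&\mathbf0&\mathbf0&-1&\mathbf0&\mathbf0&-1&2+1+1-4=0
\end{array}
\]
\end{example}

\section{Sufficient statistics for barcodes}\label{sec:suff}

We now turn to the main theorem.

\paragraph{The notion of sufficiency.}
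We verify the definition of \citet{HS} directly. Unlike the factorization criterion, it applies to undominated families, such as the family of all probability measures on $\Bm$.

\begin{definition}
A Borel map $T$ from a metric space to $\R^D$ is \emph{sufficient} for a family $\mathscr P$ of Borel probability measures if, for every Borel set $A$, there is a Borel function $q_A$ on $\R^D$ such that $q_A\circ T$ is a version of $P(A\mid T)$ for every $P\in\mathscr P$.
\end{definition}

\paragraph{Sufficiency of the tropical coordinates.}
As in \citet{MKPC}, sufficiency comes from a measurable inverse. Here the inverse is shown to be continuous.

\begin{theorem}\label{thm:main}
Equip $\Bm$ with $\rho_p$, where $1\leq p\leq\infty$. The map $T\colon\Bm\to\R^D$ is a homeomorphism onto a closed set. It is a sufficient statistic for the family of all Borel probability measures on $\Bm$, and hence for every subfamily.
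\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mult} and \eqref{eq:T}, $T$ is injective.

Regard $E$ and $\pi$ as continuous maps on $K$. Every $z\in K$ satisfies
\[
0\leq x_k\leq md_k,\qquad d_k\leq E_{1,0}(z),\qquad d_k\leq2\rho_p\big(\pi(z),\emptyset\big).
\]
A sequence in $K$ whose image under $E$ or $\pi$ converges is therefore bounded, and has a subsequence converging in $K$. It follows that both maps send closed sets to closed sets. Since $\pi$ is onto, \eqref{eq:T} gives
\[
T^{-1}(F)=\pi\big(E^{-1}(F)\big),\qquad T(C)=E\big(\pi^{-1}(C)\big)
\]
for $F\subseteq\R^D$ and $C\subseteq\Bm$. Thus $T$ is continuous and closed, and so it is a homeomorphism onto a closed set.

If $A\subseteq\Bm$ is Borel, then so is $T(A)$, and $\mathbf1_A=\mathbf1_{T(A)}\circ T$. Hence $q_A=\mathbf1_{T(A)}$ satisfies the definition for every $P$.
\end{proof}

\paragraph{Likelihoods.}
The factorization used for parametric inference follows at once. If a model on $\Bm$ has Borel densities $f_\vartheta$, then $f_\vartheta(\mathscr B)=h(\mathscr B)\,g_\vartheta(T(\mathscr B))$. Here $h\equiv1$, and $g_\vartheta$ is the Borel function equal to $f_\vartheta\circ T^{-1}$ on the image of $T$ and to zero elsewhere.

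\section{Application: Barcodes with nearly equal coordinates}\label{sec:app}

The identities \eqref{eq:count} also control how much a barcode can change when its coordinates are perturbed. That $T$ is Lipschitz is due to \citet{Kal}. For multisets of $n$ points, \citet[Corollary 3.8]{Kubo26} proves that the inverse of the coordinate map is Lipschitz, using a compactness result that supplies no constant in the plane. We give constants in both directions.

\begin{proposition}\label{prop:lip}
For $\mathscr B,\mathscr B'\in\Bm$, put $\delta=\rho_\infty(\mathscr B,\mathscr B')$ and $\varepsilon=\|T(\mathscr B)-T(\mathscr B')\|_\infty$. Then
\[
\varepsilon\leq2(m+1)n\,\delta\qquad\text{and}\qquad\delta\leq4n\,\varepsilon.
\]
\end{proposition}

\begin{proof}
Write $\mathscr B=\pi(z)$ and $\mathscr B'=\pi(z')$, with the bars paired by an optimal matching at equal indices. At these indices, $|d_k-d_k'|\leq2\delta$ and $|y_k-y_k'|\leq\delta$. At every other index, $d_k,d_k',y_k,y_k'$ all lie in $[0,2(m+1)\delta]$. Each sum in \eqref{eq:E} involves at most $n$ bars, which gives the first inequality.

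For the second, view the bars of $z$ and $z'$ as points $(x_k,y_k)$ and $(x_k',y_k')$, and set
\[
U=\bigcup_{k=1}^n[x_k-2\varepsilon,x_k+2\varepsilon],\qquad V=\bigcup_{k=1}^n[y_k-2\varepsilon,y_k+2\varepsilon].
\]
Take $x\notin U$ and $y\notin V$, and let $N$ be the number of points of $z$ in $Q=(x,\infty)\times(y,\infty)$. With the test bar $(x,y-x)$, define $L$ for $z$, and $L'$ and $M'$ for $z'$, as in Proposition~\ref{prop:mult}.

The score of bar $k$ in box 2 exceeds its scores in boxes 0 and 1 by $y_k-y$ and $x_k-x$. So for a bar of $z$ in $Q$, box 2 beats both other boxes by more than $2\varepsilon$. For a bar of $z$ outside $Q$, some other box beats box 2 by more than $2\varepsilon$. Consequently $L(c)<\max L-2\varepsilon$ whenever $c_2\neq N$. Since $|L-L'|\leq\varepsilon$, every $c\in M'$ has $c_2=N$. By the second identity in \eqref{eq:count}, $z'$ also has exactly $N$ points in $Q$.

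Adding and subtracting four such quadrants shows that $z$ and $z'$ have equally many points in each rectangle $(a,a']\times(b,b']$ with $a,a'\notin U$ and $b,b'\notin V$. Shrinking these rectangles gives the same conclusion for $U_0\times V_0$, where $U_0$ and $V_0$ are any connected components of $U$ and $V$. These products are disjoint and contain all $n$ points of $z$, hence all $n$ points of $z'$. Their sides have length at most $4n\varepsilon$. Reorder $z'$ so that points with equal indices lie in the same product, and apply \eqref{eq:pi} with $p=\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of sufficiency rests on one fact: a bar equals the test bar exactly when its three scores tie, and the number of such ties can be read from the coordinates. Repeated bars, shared endpoints, and equal lengths need no separate treatment. The condition $x\leq md$ plays no part in Proposition~\ref{prop:mult}, which therefore gives the full orbit separation statement of \citet{MKPC} on $\R^{2n}$.

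Formula \eqref{eq:mult} is specific to three boxes, and so to points in the plane. This is all that barcodes require, whereas the theorem of \citet{Kubo26} also covers higher dimensions. We have not determined whether the inverse Lipschitz constant in Proposition~\ref{prop:lip} must grow linearly with $n$.

\end{document}
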